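# Meta-learning with Stochastic Bandits: Which Bias Should Be Learned?

Claude

*Autonomous unpublished manuscript*

## Abstract

The biased OFUL algorithm transfers knowledge between bandit tasks by regularizing towards a bias vector, which existing methods set to an estimate of the mean task. We ask whether the mean is the right target, and we answer the question for $d$ orthonormal arms and horizon $T$. We first show that the mean can be worse than the best bias by a factor of order $d/\log d$, however the algorithm is tuned. A good bias acts as an exploration budget, of order $\sqrt{Tp_j}$ for an arm that is optimal with probability $p_j$. With this bias and no confidence bonus, the algorithm is minimax optimal given $(p_j)$, up to a constant. We then learn the bias by averaging one statistic of the past tasks, with no assumption on the gaps. If the optimal arms of $N$ tasks lie in an unknown set of size $s$, the total regret is $O\big(N\sqrt{sT}+\sqrt{sNdT\log(Nd)}\big)$. This is optimal up to the logarithm, and to our knowledge it was previously available only under an identifiability assumption.

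## 1 Introduction

A learner that faces many related bandit tasks should improve from one task to the next. Cella, Lazaric and Pontil (2020) proposed a simple mechanism for this. Their algorithm BIAS-OFUL runs OFUL (Abbasi-Yadkori et al., 2011) with a ridge penalty centered at a bias $\mathbf h$. Their oracle sets $\mathbf h$ to the mean task $\overline{\mathbf w}$, and both of their meta-algorithms estimate $\overline{\mathbf w}$.

This choice comes from supervised learning (Denevi et al., 2018), where the bias only affects predictions. In a bandit it also decides which data are collected. We therefore ask which bias gives the smallest transfer regret, and whether that bias can be learned. We study a fixed decision set of orthonormal arms, the example that Cella et al. give for their shared-basis assumption.

**Previous Work.** Bayesian methods learn a Gaussian prior over tasks and compete with Thompson sampling (Basu et al., 2021; Peleg et al., 2022). Han et al. (2026) show that a Euclidean error bound on a transferred estimate cannot tell which directions are useful.

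Closest to us are methods that learn which arms tend to be optimal. Azizi et al. (2022) consider $N$ tasks whose optimal arms lie in a set of size $s$. They obtain regret $\widetilde O(Ns^{3/2}\sqrt T+N^{2/3}sT)$ in general, and $\widetilde O(N\sqrt{sT}+\sqrt{sNdT})$ if the optimal arms can be identified within each task. Khodak et al. (2023) allow adversarial losses. Their bounds involve the Tsallis entropy of the *estimated* optimal arms, and passing to the true ones requires a lower bound on the gaps.

For a single task, Lattimore (2015) characterized up to constants the regret guarantees that can hold simultaneously against the different arms. Our within-task rule is a form of optimistic initialization (Sutton and Barto, 2018), and its index resembles that of reward-biased maximum likelihood (Liu et al., 2020). Our analysis borrows the smallest index of the best arm from Audibert and Bubeck (2009), ruin estimates for greedy policies from Bayati et al. (2020), and the prevailing charge from Weber (1992).

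**Contributions.** In Section 3 we show that a suitable bias makes BIAS-OFUL minimax optimal given the law of the optimal arm, and that the mean task can be polynomially worse. Section 4 contains our main result, a meta-algorithm that learns such a bias without identifying the optimal arms. It attains the stronger bound of Azizi et al. without their identifiability assumption, and the entropy of the true optimal arms without a gap condition. The longer proofs are in the supplemental material.

## 2 Learning Foundations

### 2.1 Biased OFUL with Orthonormal Arms

The decision set is $\{\mathbf e_1,\dots,\mathbf e_d\}$ with $d\ge2$, and a task is a vector $\mathbf w\in[0,1]^d$. The $k$-th pull of arm $j$ returns
$$y_{j,k}=w_j+g_{j,k}+\zeta_{j,k}.$$
All noise terms are independent, and the $g_{j,k}$ are standard normal. For each $j$, the $\zeta_{j,k}$ are identically distributed and centered, with values in an interval of length $r\le1$. The case $r=0$ is Gaussian noise. Rewards in $[0,1]$ are covered by $r=1$, since the learner can add $g_{j,k}$ itself.

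Let $T_j(t)$ be the number of pulls of arm $j$ in the first $t$ rounds, and let $T_j=T_j(T)$. With $w^\star=\max_jw_j$ and $\Delta_j=w^\star-w_j$, the expected regret is
$$\overline R(T,\mathbf w)=\sum_j\Delta_j\,\mathbb E T_j .$$

BIAS-OFUL has a bias $\mathbf h$, a regularization parameter $\lambda>0$ and a confidence radius $\beta_t\ge0$. Its design matrix $\mathbf V_t$ is diagonal here. In round $t+1$ it pulls an arm maximizing
$$\frac{\lambda h_j+\sum_{k\le T_j(t)}y_{j,k}}{\lambda+T_j(t)}+\frac{\beta_t}{\sqrt{\lambda+T_j(t)}},$$
with ties broken uniformly at random. We treat the radius as a tuning parameter and do not restrict the norm of $\mathbf h$. We also allow the limit $h_j=-\infty$, which switches arm $j$ off.

### 2.2 Learning-to-Learn

The transfer regret for a task distribution $\rho$ is $\mathcal R(T,\rho)=\mathbb E_{\mathbf w\sim\rho}\overline R(T,\mathbf w)$. Fix any rule $i^\star(\mathbf w)$ that selects an optimal arm, and let
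$$p_j=\rho\big(i^\star(\mathbf w)=j\big).$$
A meta-learner faces $N$ tasks in sequence and may choose each bias from the logs of the earlier tasks. Throughout, $C$ and $c$ denote positive universal constants.

## 3 The Bias as a Budget

Given a nonempty set $S$ of *active* arms and *budgets* $B_j\ge0$, we run BIAS-OFUL with
$$\lambda=1,\qquad\beta_t=0,\qquad h_j=1+B_j\ \ (j\in S),\qquad h_j=-\infty\ \ (j\notin S).\tag{1}$$
After $k$ pulls, an active arm has index
$$I_j(k)=\frac{1+B_j+y_{j,1}+\dots+y_{j,k}}{k+1}.$$
For a price $m$, define its *balance*
$$Z_j(k,m)=(k+1)\big(I_j(k)-m\big)=1+B_j-m+\sum_{l\le k}(y_{j,l}-m).$$
The index is at least $m$ exactly when the arm can pay $m$ per pull out of its budget and its rewards.

Let $\tau_j(m)=\inf\{k\ge0:I_j(k)<m\}$. The overshoot is $O_j(m)=-Z_j(\tau_j(m),m)$ if $\tau_j(m)<\infty$, and zero otherwise. Finally, let
$$M_j=\inf_{k\ge0}I_j(k),\qquad U_j=w_j-M_j .$$
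These quantities depend only on the reward stream of arm $j$. The law of large numbers gives $U_j\ge0$.

Since the algorithm always pulls a largest index, it has two properties.

* **(P1)** If $M_i\ge m$ for an active arm $i$, then $T_j\le\tau_j(m)$ for every other active arm $j$.
* **(P2)** If $t=\sum_{j\in S}\tau_j(m)\le T$, then all indices are below $m$ after round $t$. Indeed, no arm is pulled beyond $\tau_j(m)$ while some index is still at least $m$.

### 3.1 Regret Analysis with Fixed Bias

We need the following classical random walk estimates (see Siegmund, 1985), proved in Appendix A.

**Lemma 1.** *Let $j$ be active and $m\le1$. Then:*

1. $\mathbb EO_j(m)\le1+r+(m-w_j)_+$.
2. *If $m>w_j$, then $(m-w_j)\,\mathbb E\tau_j(m)\le B_j+2+r-w_j$.*
3. *For every $x>0$,*
$$e^{-2x(B_j+2+r+2x)}\le\mathbb P(U_j>x)\le e^{-2xB_j/(1+r^2/4)}.$$

*The first two statements hold for any real $w_j$.*

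In the rest of this section the noise is Gaussian, that is, $r=0$.

**Theorem 1 (Regret Bound).** *Under (1), for every task and every active arm $i$,*
$$\sum_j(w_i-w_j)\,\mathbb ET_j\le\frac{T}{2B_i}+\sum_{j\in S\setminus\{i\}}(B_j+2).$$

*Proof.* Write $w_i-w_j=U_i+(M_i-w_j)$. By (P1),
$$\sum_j(w_i-w_j)T_j\le TU_i+\sum_{j\in S\setminus\{i\}}(M_i-w_j)_+\,\tau_j(M_i).$$
Lemma 1(3) gives $\mathbb EU_i\le1/(2B_i)$. The variable $M_i\le1$ is independent of the other streams, so Lemma 1(2) bounds the expectation of the $j$-th summand by $B_j+2$. ∎

With all arms active and equal budgets, this gives worst-case regret $\sqrt{2(d-1)T}+2d$ without any bonus.

More generally, suppose that $R_i\ge\sum_{j\ne i}T/R_j$ for all $i$. The budgets $B_j=T/(\sqrt2R_j)$ then give regret at most $\sqrt2R_i+2d$ against each arm $i$. Thus varying the bias traces the Pareto frontier of Lattimore (2015), whose algorithm guarantees $252R_i$ in a more general sub-Gaussian model.

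### 3.2 Transfer Regret Analysis with Fixed Bias

Suppose that all $p_j<1$ and all arms are active. Averaging Theorem 1 over $\rho$ and optimizing the budgets gives
$$B_j=\sqrt{\frac{Tp_j}{2(1-p_j)}},\qquad\mathcal R(T,\rho)\le\sqrt{2T}\sum_j\sqrt{p_j(1-p_j)}+2d.\tag{2}$$
This bias does not involve the mean task, and it may lie far outside the support of $\rho$. Switching off the rarest arms gives the exact order.

**Theorem 2 (Minimax Transfer Regret).** *Let $p_1\ge\dots\ge p_d$ be a probability vector, and let*
$$\Psi=\sum_{j\ge2}\min\big\{Tp_j,\sqrt{Tp_j}\big\}.$$

1. *Some bias of the form (1), depending only on $\mathbf p$ and $T$, has $\mathcal R(T,\rho)\le7\Psi$ for every $\rho$ whose optimal arm has law $\mathbf p$.*
2. *There is such a $\rho$ on which every algorithm has $\mathcal R(T,\rho)\ge\Psi/30$.*

The proof is in Appendix B.

### 3.3 The Price of the Mean Task

The next result allows the mean to be known exactly and the other parameters to be tuned to $\rho$.

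**Theorem 3.** *For all $2\le d\le T$ there is a task distribution with $\mathbb E\|\mathbf w-\overline{\mathbf w}\|_2^2\le\mathbb E\|\mathbf w\|_2^2/(2T)$ and the following properties.*

1. *BIAS-OFUL with $\mathbf h=\overline{\mathbf w}$ has $\mathcal R(T,\rho)\ge\sqrt{dT}/13$. This holds for every $\lambda>0$ and every radius that is a function of $t$, $\det\mathbf V_t$ and $\|\mathbf h-\mathbf w\|_2$.*
2. *Some bias of the form (1) has $\mathcal R(T,\rho)\le11\sqrt{T/d}\,\log d$.*

*Proof.* Let $\delta=\frac14\sqrt{d/T}$, and let $\rho$ be uniform on the two tasks $\frac12\mathbf 1\pm\delta(\mathbf e_1-\mathbf e_2)$. Its mean is $\frac12\mathbf 1$, its variance is $d/(8T)$, and its second moment is at least $d/4$.

(1) Both tasks are at the same distance from $\overline{\mathbf w}$, so we may freeze that argument of the radius. The resulting algorithm treats all arms symmetrically. On the task $\overline{\mathbf w}$ it therefore pulls each arm $T/d$ times in expectation.

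The relative entropy of the log under $\overline{\mathbf w}$, with respect to the log under either task, is $\delta^2T/d=1/16$. By Pinsker's inequality, the optimal arm is pulled at most $T/d+T/\sqrt{32}\le0.68T$ times in expectation. Every other arm has gap at least $\delta$, so the regret is at least $0.32\,\delta T\ge\sqrt{dT}/13$.

(2) Take $S=\{1,2\}$, with both budgets equal to $B=(\log d)/(2\delta)$. Let $i$ be the optimal arm and $j$ the other active arm. If $U_i\le\delta$, then $T_j\le\tau_j(1/2)$ by (P1). Lemma 1 now gives
$$\overline R\le2(B+2)+2\delta Te^{-2\delta B}=\big(4\log d+\tfrac12\big)\sqrt{T/d}+4\le11\sqrt{T/d}\,\log d.\qquad∎$$

The radius used by Cella et al. is covered by part 1, and their low-variance assumption holds. When $d=T$, the mean gives linear regret while another bias gives logarithmic regret.

## 4 A Gap-Free Solution

It is tempting to estimate $\mathbf p$ and substitute it into (2). The difficulty lies in gaps between $1/\sqrt T$ and $\sqrt{d/T}$. They are too small for one log to reveal the optimal arm reliably, and too large to ignore. We instead update the budgets directly. From now on, any $r\le1$ is allowed.

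### 4.1 Averaging the Surpluses

At the end of a task, define the *level* $L$ and the *surplus* $W_j$ of each active arm by
$$L=\min_{0\le t\le T}\ \max_{j\in S}I_j\big(T_j(t)\big),\qquad W_j=\big(Z_j(T_j,L)\big)_+ .\tag{3}$$
Inactive arms have $W_j=0$. Both quantities can be computed from the log. The surplus is what an arm has left when every pull is charged at the lowest value that the leading index ever took.

> **Algorithm 1. Meta-Algorithm: Averaging the Surpluses**
>
> **Require:** $\eta\in(0,\frac12]$, $b>0$, and $\mathbf v^{(1)}\in[b,\infty)^d$. Let $\kappa=10^{-6}$.
>
> **For** $n=1,\dots,N$:
> 1. ACTIVATE arm 1, and each other arm $j$ independently with probability $\min\{1,v^{(n)}_j/20\}$.
> 2. SET $B_j=\max\{v_j^{(n)},20\}$.
> 3. RUN BIAS-OFUL with parameters (1) on task $n$, and compute $\mathbf W$ from (3).
> 4. UPDATE $\mathbf v^{(n+1)}=(1-\eta)\mathbf v^{(n)}+\eta(\kappa\mathbf W+b\mathbf 1)$.

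The first two steps round small budgets at random, so that unpromising arms are not tried in every task. The update and its logarithmic potential are in the style of Soft-Bayes (Orseau et al., 2017). The floor $b$ plays the role of fixed share (Herbster and Warmuth, 1998).

For positive vectors, let
$$D(\mathbf u,\mathbf v)=\sum_j\big(u_j\log(u_j/v_j)-u_j+v_j\big)\ge0.$$

**Theorem 4 (Meta-Regret Bound).** *Let $\mathbf w_1,\dots,\mathbf w_N$ be any fixed sequence of tasks, and let $i_n$ be an optimal arm of task $n$. For every $\mathbf u\in(0,\infty)^d$ with $u_{i_n}\ge\eta T/b$ for all $n$, the expected total regret of Algorithm 1 is at most*
$$C\left(\sum_{n=1}^N\frac{T}{u_{i_n}}+N\|\mathbf u\|_1+Ndb+\frac{D(\mathbf u,\mathbf v^{(1)})}{\eta}\right).$$

The first two terms have the form of Theorem 1 with the budgets $\mathbf u$ chosen in hindsight. They involve the true optimal arms, however small the gaps are.

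The proof rests on two lemmas about a single task. Define the *shortfall*
$$U=w^\star-\max_{j\in S}M_j=\min_{j\in S}(\Delta_j+U_j).$$
The first lemma bounds regret and surplus together.

**Lemma 2.** *If all active budgets are at least 20, then $\mathbb EU\le21/20$ and*
$$\overline R(T,\mathbf w)+\mathbb E\|\mathbf W\|_1\le2\sum_{j\in S}B_j+T\,\mathbb EU .$$

The second lemma says that a large shortfall leaves a signal on the optimal arm. The signal may be rare, but its probability is proportional to that arm's budget.

**Lemma 3.** *Let $i$ be an optimal arm and let $S^+\ni i$. Suppose that $B_j\ge20$ on $S^+$, and put $B^+=\sum_{j\in S^+}B_j$ and $C_1=10^4$. There is a number $\gamma>0$, depending only on the task and these budgets, with the following properties.*

1. *If $S=S^+$, then $\mathbb EU\le C_1\gamma$. The same holds if $S=S^+\setminus\{i\}\neq\emptyset$ and $B_i=20$.*
2. *If $S=S^+$, $T\gamma\ge16B^+$ and $\gamma\ge8/\sqrt T$, then*
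$$\mathbb P\big(W_i\ge T\gamma/4\big)\ge B_i\gamma/4 .$$

The lemmas are proved in Appendices C and D.

*Proof of Theorem 4.* By induction, all entries of $\mathbf v^{(n)}$ are at least $b$. Fix a task and condition on the earlier ones. Write $i$ for its optimal arm $i_n$, $R=\sum_j\Delta_jT_j$ for its regret, and $\mathbf v,\mathbf v'$ for the states before and after it.

Let $\mathcal F$ record which arms other than $i$ are active, and let $S^+$ consist of these arms and $i$. The quantities $B^+$ and $\gamma$ of Lemma 3 are $\mathcal F$-measurable. If $i$ is inactive, then $B_i=20$ and arm 1 is active. Lemmas 2 and 3(1), and the rounding rule, therefore give
$$\mathbb E\big[R+\|\mathbf W\|_1\,\big|\,\mathcal F\big]\le2B^++C_1T\gamma,\qquad\mathbb EB^+\le\|\mathbf v\|_1+40.\tag{4}$$

Next, $v_j'/v_j\ge(1-\eta)(1+\eta\kappa W_j/v_j)$ and $\log(1-\eta)\ge-2\eta$. Hence
$$D(\mathbf u,\mathbf v')-D(\mathbf u,\mathbf v)\le\eta\big(\kappa\|\mathbf W\|_1+db-\|\mathbf v\|_1+2\|\mathbf u\|_1\big)-u_i\log\Big(1+\frac{\eta\kappa W_i}{v_i}\Big).$$
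Combining this with (4),
$$\kappa\,\mathbb ER+\frac1\eta\,\mathbb E\big[D(\mathbf u,\mathbf v')-D(\mathbf u,\mathbf v)\big]\le db+2\|\mathbf u\|_1+40+\mathbb E\Gamma,\tag{5}$$
where
$$\Gamma=\kappa C_1T\gamma-(1-2\kappa)B^+-\frac{u_i}{\eta}\,\mathbb E\Big[\log\Big(1+\frac{\eta\kappa W_i}{v_i}\Big)\,\Big|\,\mathcal F\Big].$$
We bound $\Gamma$ in three cases.

*Case 1: $T\gamma<16B^+$.* Then $\Gamma\le0$, because $16\kappa C_1+2\kappa<1$.

*Case 2: $\gamma<\max\{8/\sqrt T,\ 32C_1/u_i\}$.* Then $\Gamma\le C(\sqrt T+T/u_i)$.

*Case 3: neither condition holds.* Arm $i$ is active with probability at least $v_i/B_i$. By Lemma 3(2),
$$\mathbb P(W_i\ge T\gamma/4\mid\mathcal F)\ge v_i\gamma/4.$$
Since $\log(1+x)\ge\frac12\min\{1,x\}$, the subtracted logarithmic term is at least
$$\frac{u_i\gamma}{8}\min\Big\{\frac{v_i}{\eta},\frac{\kappa T\gamma}{4}\Big\}\ge\min\Big\{\frac{T\gamma}{8},\ \kappa C_1T\gamma\Big\}=\kappa C_1T\gamma.$$
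Here we used $u_iv_i\ge u_ib\ge\eta T$ and $u_i\gamma\ge32C_1$. Thus $\Gamma\le0$.

Since $2\le2\sqrt T\le u_i+T/u_i$, the right side of (5) is at most $db+C(\|\mathbf u\|_1+T/u_i)$ in all cases. Summing over the tasks and using $D\ge0$ completes the proof. ∎

### 4.2 Transfer Regret

One tuning works for every task distribution and every number of tasks.

**Corollary 1.** *Let $\eta=1/d^2$, $b=\sqrt T/d$ and $\mathbf v^{(1)}=(b+\sqrt{T/d})\mathbf 1$. If the tasks are drawn independently from $\rho$, the expected regret per task is at most*
$$C\left(\sqrt T\sum_j\sqrt{p_j}+\sqrt{dT}\,\min\Big\{1,\frac{d^2}{N}\Big\}\right).$$
*The same bound holds for a fixed sequence of tasks, with $\mathbf p$ the empirical law of their optimal arms.*

*Proof.* Here $\eta T/b=b$, so every $\mathbf u\ge b\mathbf 1$ is admissible in Theorem 4. The choice $\mathbf u=\mathbf v^{(1)}$ gives $C\sqrt{dT}$ per task.

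The choice $u_j=b+\sqrt{Tp_j}$ gives $C\sqrt T\sum_j\sqrt{p_j}$ per task from the first three terms. For the last term,
$$D(\mathbf u,\mathbf v^{(1)})\le\sum_j\frac{(u_j-v_j^{(1)})^2}{v_j^{(1)}}\le2\sqrt{dT}.$$
Take the better of the two bounds. ∎

Using $\mathbf v^{(n)}$ on a new task, with $n$ uniform in $\{1,\dots,N\}$, gives the same bound on the transfer regret. The bound never exceeds the order $\sqrt{dT}$ of independent task learning. If every nonzero $p_j$ is at least $1/T$, its limit as $N\to\infty$ is $O(\Psi+\sqrt T)$. By Theorem 2, this is optimal apart from the additive $\sqrt T$.

### 4.3 A Small Set of Optimal Arms

**Corollary 2.** *Suppose that some unknown set of $s$ arms contains an optimal arm of each of the $N$ tasks. With a tuning that depends only on $s,N,d,T$, Algorithm 1 has expected total regret at most*
$$C\Big(N\sqrt{sT}+\sqrt{sNdT\log(Nd)}\Big).$$
*Conversely, let $2\le s\le\min\{N,d\}$ and $T\ge d$. With Gaussian noise, every meta-learner has regret at least $c\,(N\sqrt{sT}+\sqrt{sNdT})$ on some such sequence.*

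*Proof.* Let $\ell=\log(Nd)$ and $a=\sqrt{T/s}$. Choose
$$b=\sqrt{\frac{sT\ell}{Nd}},\qquad\eta=\min\Big\{\frac12,\sqrt{\frac{\ell}{Nd}}\Big\},\qquad\mathbf v^{(1)}=b\mathbf 1.$$
Take $u_j=b+a$ on the unknown set and $u_j=b$ elsewhere. This is admissible because $\eta T/b\le a$. Moreover,
$$D(\mathbf u,\mathbf v^{(1)})\le sa\log(1+a/b)\le C\ell\sqrt{sT}.$$
Theorem 4 gives the upper bound.

For the converse we use Theorem 15.2 of Lattimore and Szepesvári (2020). It states that, with $k\ge2$ unit-variance Gaussian arms and horizon $t\ge k-1$, every policy has regret at least $\sqrt{(k-1)t}/27$ for some means in $[0,1]^k$. We choose the tasks successively. Once the earlier tasks are fixed, the meta-learner is a randomized policy on the next ones.

First, give all but $s$ fixed arms mean zero. A pull of one of these arms can be simulated, and replacing it by a pull of one of the $s$ arms cannot increase the regret. Each task can therefore be made to cost $\sqrt{(s-1)T}/27$.

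Second, form $s$ blocks of $\lfloor N/s\rfloor$ identical tasks, and let any remaining tasks repeat the last one. Each block can be made to cost $\sqrt{(d-1)T\lfloor N/s\rfloor}/27$. The larger of the two totals proves the claim. ∎

## 5 Conclusions and Future Work

For orthonormal arms, the bias of BIAS-OFUL should encode how much exploration each arm deserves, and the mean task can miss this information entirely. An average of past surpluses learns a suitable bias without any assumption on the gaps.

Several questions remain. Our results apply to any fixed finite decision set after one-hot encoding, but they then ignore its linear structure. We do not know the best bias for linearly dependent or changing arms. The constants of Section 4 are large and were not optimized, and we have not tested the method experimentally. It would also be useful to remove the logarithm in Corollary 2 and to reduce the number of tasks needed in Corollary 1.

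## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

M. Azizi, T. Duong, Y. Abbasi-Yadkori, A. György, C. Vernade, and M. Ghavamzadeh. Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001, 2022.

S. Basu, B. Kveton, M. Zaheer, and C. Szepesvári. No regrets for learning the prior in bandits. *NeurIPS*, 2021.

M. Bayati, N. Hamidi, R. Johari, and K. Khosravi. Unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. *NeurIPS*, 2020.

L. Cella, A. Lazaric, and M. Pontil. Meta-learning with stochastic linear bandits. arXiv:2005.08531, 2020.

G. Denevi, C. Ciliberto, D. Stamos, and M. Pontil. Learning to learn around a common mean. *NeurIPS*, 2018.

Z. Han, R. Lin, Z. Ding, and J. Zhang. Direction-aware offline-to-online learning in linear contextual bandits. arXiv:2604.24016, 2026.

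T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56, 1960.

M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.

M. Khodak, I. Osadchiy, K. Harris, M.-F. Balcan, K. Levy, R. Meir, and Z. S. Wu. Meta-learning adversarial bandit algorithms. *NeurIPS*, 2023.

T. Lattimore. The Pareto regret frontier for bandits. *NIPS*, 2015.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

X. Liu, P.-C. Hsieh, Y.-H. Hung, A. Bhattacharya, and P. R. Kumar. Exploration through reward biasing: reward-biased maximum likelihood estimation for stochastic multi-armed bandits. *ICML*, 2020.

L. Orseau, T. Lattimore, and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*, 2017.

A. Peleg, N. Pearl, and R. Meir. Metalearning linear bandits by prior update. *AISTATS*, 2022.

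D. Siegmund. *Sequential Analysis: Tests and Confidence Intervals*. Springer, 1985.

R. Sutton and A. Barto. *Reinforcement Learning: An Introduction*, 2nd edition. MIT Press, 2018.

R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2, 1992.

---

# Supplemental Material

## A Proof of Lemma 1

We drop the index $j$. Since $Z(0,m)=1+B-m\ge0$, we have $\tau(m)\ge1$.

(1) Condition on $\tau(m)=k$, on $Z(k-1,m)=a\ge0$ and on $\zeta_k$. The overshoot is then distributed as $G-z$ given $G>z$, where $G$ is standard normal and
$$z=a+w-m+\zeta_k\ge-(m-w)_+-r.$$
The claim follows from the Gaussian bound $\mathbb E[G-z\mid G>z]\le1+(-z)_+$.

(2) The balance has negative drift, so $\mathbb E\tau(m)<\infty$. Wald's identity gives
$$(m-w)\,\mathbb E\tau(m)=1+B-m+\mathbb EO(m).$$
Now apply part 1.

(3) Put $m=w-x$, so that $\{U>x\}=\{\tau(m)<\infty\}$. The increments of the balance have mean $x$ and are sub-Gaussian with variance factor $1+r^2/4$. Hence $e^{-\theta Z(k,m)}$ is a supermartingale for $\theta=2x/(1+r^2/4)$. Ville's inequality and $Z(0,m)\ge B$ give the upper bound.

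For the lower bound, let $\mathbb Q$ lower the mean of every $g_k$ by $2x$. Part 2 gives $x\,\mathbb E_{\mathbb Q}\tau(m)\le B+2+r+2x$. By Wald's identity, the log-likelihood ratio of $\mathbb Q$ to $\mathbb P$ at time $\tau(m)$ has $\mathbb Q$-mean $2x^2\,\mathbb E_{\mathbb Q}\tau(m)$. Changing measure and applying Jensen's inequality,
$$\mathbb P(\tau(m)<\infty)\ge\exp\big(-2x^2\,\mathbb E_{\mathbb Q}\tau(m)\big)\ge e^{-2x(B+2+r+2x)}.\qquad∎$$

## B Proof of Theorem 2

(1) Let $J=\{j\ge2:Tp_j\ge1\}$, $q=\sum_{j\in J}p_j$ and $S=J\cup\{1\}$. Tasks whose optimal arm is outside $S$ contribute at most $\sum_{j\notin S}Tp_j$. If $J$ is empty, there is no other regret.

Otherwise, take $B_j=\sqrt{Tp_j}$ for $j\in J$, and $B_1=\sqrt{T/q}$. By Theorem 1, the remaining tasks contribute at most
$$\sum_{j\in J}\Big(\tfrac32\sqrt{Tp_j}+2\Big)+\tfrac32\sqrt{Tq}+2q\le7\sum_{j\in J}\sqrt{Tp_j}.$$
Here we used $\sqrt{Tp_j}\ge1$ on $J$, and $q\le\sqrt{Tq}\le\sum_{j\in J}\sqrt{Tp_j}$.

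(2) Assume that $\Psi>0$. For even $j$, let $\delta_j=\frac12\min\{1,(Tp_j)^{-1/2}\}$. In the task $\mathbf w^0$, odd arms have mean $\frac12$ and each even arm $j$ has mean $\frac12-\delta_j$. For even $j$, let $\mathbf w^j=\mathbf w^0+2\delta_j\mathbf e_j$.

Give mass $p_j$ to $\mathbf w^j$ for each even $j$, and give the remaining mass, which is at least $\frac12$, to $\mathbf w^0$. Write $\mathbb E_0$ and $\mathbb E_j$ for the corresponding expectations. Any algorithm has transfer regret at least
$$\sum_{j\text{ even}}\delta_j\Big(\tfrac12\mathbb E_0T_j+p_j\,\mathbb E_j[T-T_j]\Big).$$

If $\mathbb E_0T_j\ge Tp_j$, the $j$-th term is at least $\delta_jTp_j/2$. Otherwise, the relative entropy between the two logs is $2\delta_j^2\,\mathbb E_0T_j\le\frac12$. The Bretagnolle–Huber inequality then gives
$$\mathbb P_0(T_j>T/2)+\mathbb P_j(T_j\le T/2)\ge\tfrac12e^{-1/2}.$$
Since $p_j\le\frac12$, the $j$-th term is at least $\delta_jTp_je^{-1/2}/4\ge\delta_jTp_j/7$.

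The even indices carry at least half of $\Psi$, so the sum is at least $\Psi/28$.

Finally, replace the atom $\mathbf w^0$ by atoms $\mathbf w^0+\varepsilon\mathbf e_j$ of mass $p_j$, for odd $j$. The optimal arm is now unique and has law $\mathbf p$. The regret of any algorithm decreases by at most $\varepsilon T^{3/2}$, so a small $\varepsilon$ gives the claim. ∎

## C Proof of Lemma 2

For any active $j$ we have $U\le1+U_j$, and Lemma 1(3) gives $\mathbb EU_j\le1/B_j$. Thus $\mathbb EU\le21/20$.

Let $M=\max_{j\in S}M_j$ and $m_j=\max_{i\in S\setminus\{j\}}M_i$. If $|S|=1$, set $m_j=-\infty$ and $O_j(m_j)=0$. We claim that
$$Z_j(T_j,M)\ge-O_j(m_j).$$
If $M=M_j$, the left side is nonnegative. Otherwise $M=m_j$, and (P1) gives $T_j\le\tau_j(m_j)$. The left side is then nonnegative if $T_j<\tau_j(m_j)$, and equal to $-O_j(m_j)$ if $T_j=\tau_j(m_j)$. This proves the claim.

Since $L\ge M$, it follows that
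$$W_j\le\big(Z_j(T_j,M)\big)_+\le Z_j(T_j,M)+O_j(m_j).$$
The variable $m_j\le1$ is independent of stream $j$, so Lemma 1(1) gives $\mathbb EO_j(m_j)\le3$.

The total reward has expectation $Tw^\star-\overline R$. Summing the balances therefore gives
$$\mathbb E\sum_{j\in S}Z_j(T_j,M)=|S|+\sum_{j\in S}B_j+Tw^\star-\overline R-(T+|S|)(w^\star-\mathbb EU).$$
Since $w^\star\ge0$,
$$\overline R+\mathbb E\|\mathbf W\|_1\le\sum_{j\in S}B_j+(4+\mathbb EU)|S|+T\,\mathbb EU.$$
The lemma follows from $20|S|\le\sum_{j\in S}B_j$. ∎

## D Proof of Lemma 3

For $x>0$, let
$$A(x)=\sum_{j\in S^+:\ \Delta_j\le3x}B_j.$$
Let $\gamma$ be the largest integer power of two with $\gamma A(\gamma)\le1/72$. Then
$$A(2\gamma)>\frac1{144\gamma},\qquad\gamma B_i\le\frac1{72},\qquad\gamma\le\frac1{1440}.$$

### D.1 The Shortfall

Let $A'$ be the total budget of the active arms with $\Delta_j\le6\gamma$. Independence and Lemma 1(3) give $\mathbb P(U>6\gamma+x)\le e^{-xA'}$. Hence $\mathbb EU\le6\gamma+1/A'$.

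If $S=S^+$, this is at most $150\gamma$.

Now suppose that $i$ is removed and $B_i=20$. If $A(2\gamma)\ge40$, then $A'\ge A(2\gamma)/2$, and so $\mathbb EU\le294\gamma$. Otherwise $\gamma>1/5760$, and Lemma 2 gives $\mathbb EU\le21/20\le C_1\gamma$. This proves part 1.

### D.2 The Other Arms

Assume the conditions of part 2, and let
$$m=w^\star-2\gamma,\qquad\sigma=\sum_{j\in S^+\setminus\{i\}}\tau_j(m).$$
We show that $\mathbb P(\sigma\le T/2)\ge1/2$.

Let $\mathbb Q$ shift the Gaussian noise of each arm $j\ne i$ so that its mean becomes $\min\{w_j,w^\star-3\gamma\}$. By Lemma 1(2),
$$\mathbb E_{\mathbb Q}\tau_j(m)\le\frac{B_j+4}{\gamma}\le\frac{2B_j}{\gamma}.$$
Markov's inequality gives $\mathbb Q(\sigma>T/2)\le4B^+/(T\gamma)\le1/4$.

This event is determined by the streams stopped at $\min\{\tau_j(m),T\}$. Only arms with $\Delta_j\le3\gamma$ are shifted, each by at most $3\gamma$. The relative entropy of the stopped streams is therefore at most
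$$\sum_{j\in S^+:\ \Delta_j\le3\gamma}\frac{2B_j}{\gamma}\cdot\frac{9\gamma^2}{2}=9\gamma A(\gamma)\le\frac18.$$
By Pinsker's inequality, $\mathbb P(\sigma>T/2)\le1/4+1/4$.

### D.3 The Optimal Arm

Put $z=\gamma B_i\le1/72$. Lemma 1(3), with $B_i\ge20$ and $r\le1$, gives
$$\mathbb P(\gamma<U_i\le2\gamma)\ge e^{-2.4z}-e^{-3.2z}\ge0.75z,\qquad\mathbb P(U_i\le2\gamma)\le5z.$$

Let $E$ be the event that $I_i(k)<w^\star-\gamma/2$ for some $k\ge T/2$. On $E$, the first $k$ noise terms sum to less than $-k\gamma/2$ for some $k\ge T/2$. The sub-Gaussian maximal inequality, with variance factor $5/4$, gives
$$\mathbb P(E)\le e^{-T\gamma^2/20}\le0.05.$$

The event $\{U_i\le2\gamma\}$ is increasing in the rewards of arm $i$, and $E$ is decreasing. Under a product measure, such events are negatively correlated (Harris, 1960). Their intersection thus has probability at most $0.25z$, and
$$\mathbb P\big(\gamma<U_i\le2\gamma,\ E^c\big)\ge z/2 .$$

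### D.4 The Surplus

The events of D.2 and D.3 depend on different streams. With probability at least $z/4$, we therefore have
$$\sigma\le T/2,\qquad\gamma<U_i\le2\gamma,\qquad E^c.$$
We work on this event.

Since $M_i\ge m$, property (P1) shows that the other arms are pulled at most $\sigma\le T/2$ times in total. Hence $T_i\ge T/2$, and $E^c$ gives $I_i(T_i)\ge w^\star-\gamma/2$.

Since $U_i>\gamma$, the time $\tau_i(w^\star-\gamma)$ is finite. On $E^c$ it is less than $T/2$. For the other arms, $\tau_j(w^\star-\gamma)\le\tau_j(m)$. Property (P2) now gives $L<w^\star-\gamma$. Consequently,
$$W_i=(T_i+1)\big(I_i(T_i)-L\big)\ge\frac T2\cdot\frac\gamma2=\frac{T\gamma}{4},$$
which proves part 2. ∎
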